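\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\rmax}{r_{\max}}

\title[Intrinsic scalar-curvature estimation]{A short proof of stability and convergence for intrinsic scalar-curvature estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hickok and Blumberg estimate the scalar curvature of a compact Riemannian manifold from the pairwise distances in a random sample. We give a short proof of their stability and convergence theorems. Both follow from one finite-sample bound, which we obtain by trapping each estimated ball volume between two sums of independent random variables. The argument needs weaker hypotheses than the original one, applies to every sampling density that is bounded away from zero, and gives convergence at all sample points simultaneously.
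\end{abstract}

\maketitle

\section{Introduction}

A small ball in a Riemannian manifold has nearly the same volume as a Euclidean ball of equal radius, and \emph{scalar curvature} measures the leading discrepancy. Let $M$ be a compact $n$-dimensional Riemannian manifold with scalar curvature $S$. If $V(x,r)$ is the volume of the geodesic ball with center $x$ and radius $r$, and $v_nr^n$ is its Euclidean counterpart, then
\begin{equation}\label{eq:ball}
    \frac{V(x,r)}{v_nr^n} = 1 + c(x)r^2 + \cO(r^4)\,, \qquad c(x) := -\frac{S(x)}{6(n+2)}\,.
\end{equation}
Hickok and Blumberg \cite{HB} turned this expansion into an estimator $\hat S[\hat d,\hat\rho]$. It takes approximations $\hat d$ and $\hat\rho$ to the geodesic distance $d$ and the sampling density $\rho$ on a finite sample, estimates the left side of equation~\eqref{eq:ball} along a sequence of radii, and fits the coefficient of $r^2$.

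The aim of this paper is to give a short, self-contained proof of their two main theorems \cite[Theorems 4.1 and 5.3]{HB}, in a stronger form. The first says that errors in the input have a vanishing effect on the output.

\begin{theoremA}[Theorem~\ref{thm:stability}]
Let $\{X_k\}$ be i.i.d.\ samples, with $|X_k|\to\infty$, from a density $\rho$ on $M$ that is bounded away from zero. If the radii and the inputs $(\hat d_k,\hat\rho_k)$ satisfy conditions \textup{(C1)--(C3)} of Section~\ref{sec:stability}, then
\[
    \max_{x\in X_k}\big|\hat S[\hat d_k,\hat\rho_k](x)-\hat S[d,\rho](x)\big| \to 0 \qquad\text{in probability.}
\]
\end{theoremA}

\begin{remark}
The hypotheses in \cite{HB} imply ours, as we check in the Appendix. The conclusions there concern a sequence of points $x_k\in X_k$. The maximum covers every such sequence, even one that is chosen after seeing the data.
\end{remark}

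The second theorem identifies the limit.

\begin{theoremB}[Theorem~\ref{thm:convergence}]
In the setting of Theorem A,
\[
    \max_{x\in X_k}\big|\hat S[\hat d_k,\hat\rho_k](x)-S(x)\big| \to 0 \qquad\text{in probability.}
\]
\end{theoremB}

The idea is to measure the errors from sampling, distances, and densities with a single \emph{relative} tolerance $t$. An estimated volume is a sum of positive weights over a ball. Up to factors $1+\cO(t)$, it therefore lies between the exactly weighted sums over the true balls of radii $(1\pm t)r$, and a Chernoff bound shows that these sums have relative error at most $t$. Fitting the quadratic multiplies errors by at most $5/\rmax^2$, where $\rmax$ is the largest radius, so it suffices to take $t=\epsilon\rmax^2$. This proves Theorem~B. Theorem~A follows because exact data is itself an admissible input.

\subsection*{Applications}
One hypothesis in \cite{HB} forces $\rho$ to be constant on each component of $M$ (see Remark~\ref{rmk:constant}). We do not use that hypothesis, so our theorems extend the guarantees to nonuniform samples. The proof also supplies a rate of convergence (see Remark~\ref{rmk:rate}).

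\subsection*{Related Work}
The closest work is \cite{HB}, whose argument is the only earlier proof that we know. Hickok and Blumberg prove stability first. They factor each volume estimate into a point count and a reciprocal mean density, perturb the factors separately, and compare the perturbed and unperturbed fits by shifting the summation index \cite[Lemmas A.3--A.5]{HB}. They then prove convergence for exact data by variance and covariance calculations \cite[Lemmas 3.5, A.2, and A.6]{HB}. Our proof has no factorization, index shift, covariance bound, or case distinction on the dimension. We do retain three of their ideas, which we rederive: the exact volume estimate is unbiased, a perturbed ball lies between two true balls, and the fit is a Riemann sum.

Our probabilistic tools are classical. Inverse-probability weighting goes back to Horvitz and Thompson \cite{HT}, and the exponential tail bound to Chernoff \cite{Chernoff}. Conditioning on a sample point and taking a union bound over centers is standard in the study of nearest neighbors; see Kpotufe and von Luxburg \cite{KvL} and, on manifolds, Balakrishnan et al.\ \cite{BNRSW}.

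Other work treats different estimators. Sritharan et al.\ \cite{SWH} use a Euclidean embedding. A later paper of Hickok and Blumberg \cite{HB2} recovers scalar curvature from Ollivier--Ricci curvature, and Hayashi et al.\ \cite{HNS} estimate an integral that involves scalar curvature by counting paths and triangles.

\subsection*{Organization}
Section~\ref{sec:background} fixes the setting. Section~\ref{sec:method} recalls the estimator and bounds the error in each of its steps. Sections~\ref{sec:stability} and~\ref{sec:convergence} contain the two theorems, and the Appendix compares our hypotheses with the original ones.

%%%%

\section{Background}\label{sec:background}

Throughout, $M$ is a smooth compact Riemannian manifold of dimension $n\geq1$ without boundary. Constants in $\cO(\cdot)$ depend only on $M$. Connectedness plays no role; between components we set $d=\infty$, with the convention $\infty-\infty=0$.

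The only geometric fact that we need is the classical expansion \eqref{eq:ball} (see Gray \cite{Gray}), in the following form: \emph{there is an $r_*\in(0,1]$ such that equation~\eqref{eq:ball} holds uniformly for $x\in M$ and $0<r\leq2r_*$.} To see the uniformity, recall that the Jacobian of $\exp_x$ at a small vector $u$ is smooth in $(x,u)$ and equals $1-\frac16\mathrm{Ric}_x(u,u)+P_x(u)+\cO(|u|^4)$, where $P_x$ is a homogeneous cubic. The remainder is uniform by compactness. For $r$ below the injectivity radius, averaging over $|u|\leq r$ removes $P_x$ and gives equation~\eqref{eq:ball}. The function $c$ is bounded, so we may decrease $r_*$ to ensure that also
\begin{equation}\label{eq:lower}
    V(x,r)\geq \tfrac12 v_nr^n \qquad\text{for } x\in M \text{ and } 0<r\leq 2r_*\,.
\end{equation}

A \emph{sample} $X$ consists of $N\geq2$ independent points with a common density $\rho$ with respect to Riemannian volume. The points are almost surely distinct. We assume only that $\rho$ is measurable and that $\rho\geq\rho_0$ for some constant $\rho_0>0$.

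%%%%

\section{Estimating scalar curvature via weighted ball counts}\label{sec:method}

An \emph{input} is a pair of functions $\hat d\colon X\times X\to[0,\infty]$ and $\hat\rho\colon X\to(0,\infty)$. They may depend on the whole sample, and $\hat d$ need not be a metric. Their errors are
\[
    \delta := \max_{x,z\in X}|\hat d(x,z)-d(x,z)|\,,\qquad \eta := \max_{z\in X}|\hat\rho(z)-\rho(z)|\,.
\]
Fix numbers $0\leq\rmin<\rmax$ and an integer $m\geq1$, and set
\[
    \Delta r := (\rmax-\rmin)/m\,,\qquad r_j := \rmin+j\Delta r \quad (1\leq j\leq m)\,.
\]
In this section we assume that $\rmax\leq r_*$, and we fix a tolerance $t\in(0,\frac12]$.

\subsection{Ball volumes from exact data}
The estimates of ball volume and ball-volume ratio in \cite[Sections 3.4 and 3.5]{HB} are
\begin{equation}\label{eq:Vhat}
    \hat V(x,r) := \frac1{N-1}\sum_{\substack{z\in X\setminus\{x\}\\ \hat d(x,z)\leq r}}\frac1{\hat\rho(z)}\,,
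    \qquad \hat y(x,r) := \frac{\hat V(x,r)}{v_nr^n}\,.
\end{equation}
Write $W(x,r)$ for the value of $\hat V(x,r)$ on the exact input $(d,\rho)$. Let $E_t$ be the event that
\[
    |W(x,s)-V(x,s)|\leq t\,V(x,s)
\]
for every $x\in X$ and each of the radii $s=(1\pm t)r_j$, where $1\leq j\leq m$. This event does not involve $\hat d$ or $\hat\rho$.

\begin{lemma}\label{lem:event}
The event $E_t$ fails with probability at most $4Nm\exp(-\kappa Nr_1^nt^2)$, where $\kappa := 2^{-n-4}v_n\rho_0$.
\end{lemma}
\begin{proof}
Fix an index $i\leq N$ and one of the radii $s$, and condition on the $i$th sample point being $x$. Then $Z:=(N-1)\rho_0W(x,s)$ is a sum of $N-1$ independent copies of
\[
    Y := \frac{\rho_0}{\rho(z)}\,\mathbf 1\{d(x,z)\leq s\}\in[0,1]\,,
\]
where $z$ has density $\rho$. The density cancels in the expectation, so $\E Y=\rho_0V(x,s)$. Because $r_1/2\leq s\leq2r_*$ and $N-1\geq N/2$, equation~\eqref{eq:lower} gives $\mu:=\E Z\geq4\kappa Nr_1^n$.

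For $|\lambda|\leq1$, we have $e^{\lambda Y}\leq1+\lambda Y+\lambda^2Y^2\leq1+(\lambda+\lambda^2)Y$, so independence gives $\E e^{\lambda(Z-\mu)}\leq e^{\lambda^2\mu}$. Markov's inequality with $\lambda=\pm t/2$ yields the Chernoff bound
\[
    \p\big[|Z-\mu|>t\mu\big]\leq2e^{-t^2\mu/4}\leq2\exp(-\kappa Nr_1^nt^2)\,.
\]
Now average over $x$ and sum over the $N$ indices and $2m$ radii.
\end{proof}

\subsection{Ball volumes from perturbed data}
Once $E_t$ occurs, the rest of the error analysis is deterministic.

\begin{lemma}\label{lem:sandwich}
On $E_t$, every input with $\delta\leq tr_1$ and $\eta\leq t\rho_0$ satisfies
\[
    \hat y(x,r_j)=1+c(x)r_j^2+\cO(t+\rmax^4)\qquad\text{for all } x\in X \text{ and } 1\leq j\leq m\,.
\]
\end{lemma}
\begin{proof}
Put $s_\pm:=(1\pm t)r_j$. Because $\delta\leq tr_j$, for $z\in X$ we have
\[
    d(x,z)\leq s_- \implies \hat d(x,z)\leq r_j \implies d(x,z)\leq s_+\,.
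\]
Also, $(1-t)\rho\leq\hat\rho\leq(1+t)\rho$ on $X$. Comparing the positive terms in equation~\eqref{eq:Vhat} and then using $E_t$, we obtain
\[
    \frac{1-t}{1+t}\,V(x,s_-)\leq\frac{W(x,s_-)}{1+t}\leq\hat V(x,r_j)\leq\frac{W(x,s_+)}{1-t}\leq\frac{1+t}{1-t}\,V(x,s_+)\,.
\]
After division by $v_nr_j^n$, the two outer terms become
\[
    \frac{(1\pm t)^{n+1}}{1\mp t}\cdot\frac{V(x,s_\pm)}{v_ns_\pm^n}
    =\big(1+\cO(t)\big)\big(1+c(x)s_\pm^2+\cO(\rmax^4)\big)
\]
by equation~\eqref{eq:ball}. Both have the required form because $c$ is bounded, $\rmax\leq 1$, and $s_\pm^2=r_j^2+\cO(t)$.
\end{proof}

\subsection{The quadratic fit}
The last step of the estimator is a weighted sum.

\begin{definition}[{\cite[Sections 3.5 and 3.6]{HB}}]\label{def:S}
Let $I:=\frac15(\rmax^5-\rmin^5)$ and $w_j:=r_j^2\Delta r/I$. The estimated quadratic coefficient and scalar curvature at $x\in X$ are
\[
    \hat C(x):=\sum_{j=1}^m w_j\big(\hat y(x,r_j)-1\big)\,,\qquad
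    \hat S[\hat d,\hat\rho](x):=-6(n+2)\hat C(x)\,.
\]
\end{definition}

\begin{lemma}\label{lem:weights}
The weights satisfy $\sum_jw_j\leq5/\rmax^2$ and $\big|\sum_jw_jr_j^2-1\big|\leq5\Delta r/\rmax$.
\end{lemma}
\begin{proof}
Write $a=\rmin$ and $b=\rmax$. Both $b^4(b-a)$ and $b(b^4-a^4)$ are at most $b^5-a^5=5I$. Hence $\sum_jr_j^2\Delta r\leq b^2(b-a)\leq5I/b^2$. Moreover, $I=\int_a^br^4\,dr$ lies between its left and right Riemann sums, so
\[
    0\leq\sum_jr_j^4\Delta r-I\leq(b^4-a^4)\Delta r\leq5I\Delta r/b\,.
\]
Divide both estimates by $I$.
\end{proof}

%%%%

\section{Stability}\label{sec:stability}

We now take a sequence of samples $X_k$ from $\rho$, with sizes $N=|X_k|\to\infty$, and inputs $(\hat d_k,\hat\rho_k)$ with errors $\delta_k$ and $\eta_k$. The hyperparameters $\rmin$, $\rmax$, and $m$ are deterministic functions of $k$; we suppress the index on them and on $N$, $\Delta r$, and $r_j$. Our conditions, as $k\to\infty$, are
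\begin{enumerate}
    \item[(C1)] $\rmax\to0$ and $\Delta r/\rmax\to0$\,,
    \item[(C2)] $\delta_k/(r_1\rmax^2)\to0$ and $\eta_k/\rmax^2\to0$ in probability, and
    \item[(C3)] $Nr_1^n\rmax^4/\log(Nm)\to\infty$\,.
\end{enumerate}
In \cite{HB}, the estimator uses a dimension estimate $\hat n$ that is assumed to equal $n$ for large $k$. We simply write $n$. Both theorems remain true with any dimension estimates for which $\p[\hat n=n]\to1$, since events of vanishing probability do not affect their conclusions.

\begin{theorem}[Stability]\label{thm:stability}
If \textup{(C1)--(C3)} hold, then
\[
    \max_{x\in X_k}\big|\hat S[\hat d_k,\hat\rho_k](x)-\hat S[d,\rho](x)\big|\to0\qquad\text{in probability.}
\]
\end{theorem}

\begin{remark}\label{rmk:exist}
Suitable radii exist whenever $\delta_k,\eta_k\to0$ in probability. Choose constants $e_k\to0$ with $\p[\delta_k+\eta_k\leq e_k]\to1$, and take $\rmax=\max\{e_k^{1/4},N^{-1/(n+5)}\}$, $\rmin=\rmax/2$, and $m=N$. Then $\Delta r/\rmax=1/(2N)$, both ratios in (C2) are at most $2\rmax$ with probability tending to $1$, and $Nr_1^n\rmax^4\geq2^{-n}N^{1/(n+5)}$.
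\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
The exact input $(d,\rho)$ has zero errors, so it also satisfies (C2). Apply Theorem~\ref{thm:convergence}, which we prove below from Section~\ref{sec:method} alone, to each of the two inputs, and use the triangle inequality.
\end{proof}

%%%%

\section{Convergence}\label{sec:convergence}

The lemmas of Section~\ref{sec:method} combine into a bound for a single sample.

\begin{proposition}\label{prop:finite}
There is a constant $K$, depending only on $M$, with the following property. Let $\rmax\leq r_*$ and $0<t\leq\frac12$. With probability at least $1-4Nm\exp(-\kappa Nr_1^nt^2)$, every input with $\delta\leq tr_1$ and $\eta\leq t\rho_0$ satisfies
\begin{equation}\label{eq:finite}
    \max_{x\in X}\big|\hat S[\hat d,\hat\rho](x)-S(x)\big|\leq K\Big(\frac t{\rmax^2}+\rmax^2+\frac{\Delta r}{\rmax}\Big)\,.
\end{equation}
\end{proposition}
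\begin{proof}
By Lemma~\ref{lem:event}, it suffices to prove the bound on $E_t$. Definition~\ref{def:S} gives
\[
    \hat C(x)-c(x)=\sum_jw_j\big(\hat y(x,r_j)-1-c(x)r_j^2\big)+c(x)\Big(\sum_jw_jr_j^2-1\Big)\,.
\]
By Lemmas~\ref{lem:sandwich} and~\ref{lem:weights}, the first term is $\cO\big((t+\rmax^4)/\rmax^2\big)$ and the second is $\cO(\Delta r/\rmax)$. Multiply by $-6(n+2)$.
\end{proof}

\begin{theorem}[Convergence]\label{thm:convergence}
In the setting of Section~\ref{sec:stability}, if \textup{(C1)--(C3)} hold, then
\[
    \max_{x\in X_k}\big|\hat S[\hat d_k,\hat\rho_k](x)-S(x)\big|\to0\qquad\text{in probability.}
\]
\end{theorem}
\begin{proof}
Fix $\epsilon>0$ and put $t=\epsilon\rmax^2$. By (C1), for large $k$ Proposition~\ref{prop:finite} applies and the right side of equation~\eqref{eq:finite} is at most $2K\epsilon$. By (C2), we have $\delta_k\leq tr_1$ and $\eta_k\leq t\rho_0$ with probability tending to $1$. By (C3), eventually $\kappa Nr_1^nt^2\geq2\log(Nm)$, so the exceptional probability in the proposition is at most $4/N$. The maximum is therefore at most $2K\epsilon$ with probability tending to $1$, and $\epsilon$ was arbitrary.
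\end{proof}

\begin{remark}\label{rmk:rate}
Take $\rmax=\big(3\cdot2^n\log N/(\kappa N)\big)^{1/(n+8)}$, $\rmin=\rmax/2$, $m=N$, and $t=\rmax^4$ in Proposition~\ref{prop:finite}. For large $N$, with probability at least $1-4/N$, every input with $\delta\leq\rmax^5/2$ and $\eta\leq\rho_0\rmax^4$ then has curvature error at most $3K\rmax^2$ at all sample points. This is of order $(\log N/N)^{2/(n+8)}$.
\end{remark}

%%%%

\section{Conclusions}

Stability and convergence of the Hickok--Blumberg estimator are consequences of one inequality, equation~\eqref{eq:finite}. Its proof uses randomness only through the event $E_t$, which is defined by exact data. This is why the estimated distances and densities may depend on the sample in any way.

Like the original theorems, ours concern evenly spaced radii and take the accuracy of the input as a hypothesis. We have not analyzed particular distance or density estimators, or the nearest-neighbor radii that are used in the experiments of \cite{HB}. It would be useful to have a guarantee for that complete procedure.

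\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{theorem}{0}
\setcounter{equation}{0}

We verify that our theorems contain Theorems 4.1 and 5.3 of \cite{HB}, which share their hypotheses. Those hypotheses include $N\to\infty$, $\rmax\to0$, and the following seven conditions, in which $r_1=\rmin+\Delta r$ and $A(r):=\sup\{|\rho(x)-\rho(z)| : d(x,z)\leq r\}$:
\begin{enumerate}
    \item[(H1)] $\max_jA(2r_j)/(r_j^n\rmax^2)\to0$\,,
    \item[(H2)] $\eta_k/r_1^{n+2/3}\to0$\,,
    \item[(H3)] $r_1>\delta_k$ for large $k$\,,
    \item[(H4)] $N\Delta r\,(r_1-\delta_k)^n\to\infty$\,,
    \item[(H5)] $\rmin/\rmax^3\to0$\,,
    \item[(H6)] $(\Delta r+\delta_k)/\rmax^3\to0$\,, and
    \item[(H7)] $(\Delta r+\delta_k)/[(r_1-\delta_k)^{n+1}\rmax^2]\to0$\,.
\end{enumerate}
The errors $\delta_k$ and $\eta_k$ can be random. It is enough for us that the limits involving them hold in probability and that (H3) holds with probability tending to $1$.

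\begin{lemma}\label{lem:hypotheses}
If $N\to\infty$ and $\rmax\to0$, then \textup{(H2)--(H7)} imply \textup{(C1)--(C3)}.
\end{lemma}
\begin{proof}
By (H5) and (H6), we have $\Delta r\leq r_1=o(\rmax^3)$, which gives (C1). By (H3), conditions (H4) and (H7) remain true with $r_1$ in place of $r_1-\delta_k$. Thus $\delta_k=o(r_1\rmax^2)$ by (H7) and $\eta_k=o(r_1^{2/3})=o(\rmax^2)$ by (H2), both in probability. This is (C2).

For large $k$, the same facts give the deterministic inequalities
\[
    r_1\leq\rmax^2\leq1\,,\qquad Nr_1^n\Delta r\geq1\,,\qquad \Delta r\leq r_1^2\rmax^2\leq r_1\rmax^4\,.
\]
In particular, $m\leq1/\Delta r\leq N$. Put $Q:=Nr_1^n\rmax^4$. The first inequality gives $Q\geq Nr_1^{n+2}$, and the other two give $Qr_1\geq1$. Hence $Q^{n+3}\geq N(Qr_1)^{n+2}\geq N$, so
\[
    \frac Q{\log(Nm)}\geq\frac{N^{1/(n+3)}}{2\log N}\to\infty\,.\qedhere
\]
\end{proof}

\begin{remark}\label{rmk:constant}
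The remaining condition (H1) holds only if $\rho$ is constant on each component of $M$. Indeed, taking $j=m$ shows that $A(2\rmax)=o(\rmax^{n+2})$. If $x$ and $z$ lie in one component, cutting a shortest path between them into pieces of length at most $2\rmax$ gives
\[
    |\rho(x)-\rho(z)|\leq\Big(1+\frac{d(x,z)}{2\rmax}\Big)A(2\rmax)\to0\,.
\]
A compact manifold has finitely many components, and those on which $\rho=0$ almost surely contain no sample points and can be discarded. Our assumption $\rho\geq\rho_0>0$ therefore adds nothing to the hypotheses of \cite{HB}.
\end{remark}

\begin{thebibliography}{9}

\bibitem{BNRSW}
S.~Balakrishnan, S.~Narayanan, A.~Rinaldo, A.~Singh, and L.~Wasserman.
\newblock Cluster trees on manifolds.
\newblock {\em arXiv:1307.6515}, 2013.

\bibitem{Chernoff}
H.~Chernoff.
\newblock A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
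\newblock {\em Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem{Gray}
A.~Gray.
\newblock The volume of a small geodesic ball of a {R}iemannian manifold.
\newblock {\em Michigan Mathematical Journal}, 20(4):329--344, 1974.

\bibitem{HNS}
T.~Hayashi, S.~Nomoto, and R.~Suzuki.
\newblock Boundary-moment universality and curvature corrections in random geometric graphs on {R}iemannian manifolds.
\newblock {\em arXiv:2608.26662}, 2026.

\bibitem{HB}
A.~Hickok and A.~J. Blumberg.
\newblock An intrinsic approach to scalar-curvature estimation for point clouds.
\newblock {\em arXiv:2308.02615}, 2023.

\bibitem{HB2}
A.~Hickok and A.~J. Blumberg.
\newblock Discrete scalar curvature as a weighted sum of {O}llivier--{R}icci curvatures.
\newblock {\em arXiv:2510.04936}, 2025.

\bibitem{HT}
D.~G. Horvitz and D.~J. Thompson.
\newblock A generalization of sampling without replacement from a finite universe.
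\newblock {\em Journal of the American Statistical Association}, 47(260):663--685, 1952.

\bibitem{KvL}
S.~Kpotufe and U.~von Luxburg.
\newblock Pruning nearest neighbor cluster trees.
\newblock {\em arXiv:1105.0540}, 2011.

\bibitem{SWH}
D.~Sritharan, S.~Wang, and S.~Hormoz.
\newblock Computing the {R}iemannian curvature of image patch and single-cell {RNA} sequencing data manifolds using extrinsic differential geometry.
\newblock {\em Proceedings of the National Academy of Sciences}, 118(29):e2100473118, 2021.

\end{thebibliography}
\end{document}
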